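# Testing Mediators after Same-Sample Screening: FDR Control and a Sharp Efficiency Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** High-dimensional mediation studies often shortlist candidates by their marginal associations and then test the shortlist on the same sample. We ask whether valid inference is possible from the shortlist alone, when the screening rule, the discarded mediators and even their number are unknown. In a Gaussian factor model with independent idiosyncratic errors and sparse mediator–outcome effects, it is. Conditioning on the outcome correlates the mediators that affect it, and marginal screening cannot imitate this correlation. We turn it into a test that asymptotically controls the false discovery rate (FDR) after any marginal screen that leaves the factors pervasive. The multiplicity correction counts only the listed mediators. Relative to the debiased Lasso without screening, the local efficiency of the test equals the partial $R^2$ of the outcome on the mediators, given the exposure and the factors. No procedure that is valid for every screening rule can improve this constant. We also find the exact detection boundary under FDR control.

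*Keywords:* High-dimensional mediation analysis; Marginal screening; Factor model; Selective inference; False discovery rate

## 1 Introduction

An epigenome-wide mediation study may measure several hundred thousand candidate mediators on a few hundred subjects. The usual analysis first reduces them by marginal screening (Fan and Lv, 2008) and then tests the survivors (Zhang et al., 2016; Perera et al., 2022). Shi, Chen and Wang (2026) develop factor-adjusted tests for mediators whose errors follow a factor model. Their theory treats the set of mediators as fixed. Their breast cancer application, however, tests 1,000 sites chosen from 299,813 by a product of correlations, using the same 811 patients for both steps. This raises a question about their model. Can a screened list be tested validly as though nothing else had been measured, and at what cost?

Ordinary tests fail after screening (Freedman, 1983), and the available remedies need more than the list. Sample splitting and randomization must be arranged before the screen (Wasserman and Roeder, 2009; Barber and Candès, 2019; Panigrahi et al., 2024). Conditional inference needs the selection event (Lee and Taylor, 2014; Fithian et al., 2014) or the ability to rerun the rule (Markovic et al., 2019). Simultaneous inference pays for all candidates (Berk et al., 2013). Closest in spirit is independent filtering (Bourgon et al., 2010). Dai et al. (2012) screen on marginal effects but then test a different parameter, an interaction. Xu and Chan (2026) construct asymptotically independent screening and testing $p$-values for mediation, but the screen must use their particular statistic.

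Two obstacles suggest that the list alone is useless. First, in a fixed-design Gaussian regression the marginal covariances are sufficient for the coefficients, so conditioning on them leaves no information. Second, a large enough pool contains inactive mediators with any marginal statistics one likes.

The factor structure overcomes both obstacles. Mediators that affect the outcome become correlated once the outcome is held fixed, whereas mediators selected by luck do not. With an unrestricted covariance this correlation could be attributed to the design. With a factor structure it cannot. We therefore regress the mediators on the exposure *and the outcome*, remove the factors, and test each residual against a weighted sum of the others.

We make three contributions. First, we prove FDR control after unspecified same-sample screening, without a sure screening assumption. If the screen uses only covariances, the number of original candidates is unrestricted. Second, we show that the local efficiency of the test is $H$, the partial $R^2$ of the outcome on the mediators. Third, we prove a matching bound for all procedures. With $n$ subjects, $d$ listed mediators and $s_\alpha$ active ones, the detection boundary for a mediator with coefficient $\alpha_j$ and idiosyncratic variance $\sigma_j^2$ is
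$$H\,\frac{n\alpha_j^2\sigma_j^2}{\sigma^2}=2\log(d/s_\alpha),$$
where $\sigma^2$ is the noise variance of the outcome. We know of no earlier test with nontrivial power under these requirements.

Several ingredients are classical. Dependence induced by conditioning on a common effect goes back to Berkson (1946) and Bulmer (1971). Negatively spiked covariances are linked to sparse regression by Kelner et al. (2024). Calibrating a test through the conditional law of a covariate is the idea of Candès et al. (2018) and Huang and Janson (2020), and the notion of information left over after selection is due to Fithian et al. (2014). Our error model is narrower than that of Shi et al., who allow sub-Gaussian and weakly correlated idiosyncratic errors. Theorem 3(b) shows that a sparse precision matrix on the list, which is what they assume, would not suffice here.

Throughout, $c$ and $C$ are positive constants that may change from line to line, and "whp" means with probability tending to one. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_{\max}$ for the largest absolute entry, and $X^+$ for the pseudoinverse. The standard normal distribution function is $\Phi$. We set $\cos(a,b)=a^\top b/(\|a\|\|b\|)$, with value $0$ if either vector vanishes.

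Section 2 describes the procedure, Section 3 gives the theory, and Section 4 concludes. All proofs are in the Supplementary Material.

## 2 Methodology

### 2.1 Problem Setup

For $i=1,\dots,n$, let
$$m_i=s_i\gamma+Bf_i+u_i\in\mathbb R^p,\qquad y_i=s_i\alpha_s+m_i^\top\alpha+\xi_i .$$
The variables $f_i\sim N(0,I_K)$, $u_i\sim N(0,D)$ and $\xi_i\sim N(0,\sigma^2)$ are all independent, and $D=\operatorname{diag}(\sigma_1^2,\dots,\sigma_p^2)$. The exposure vector $s$ is fixed and nonconstant. A random exposure independent of the errors is handled by conditioning.

Stack the rows into matrices $M,F,U$. We write $M_j,U_j$ for columns and $B_j\in\mathbb R^K$ for the loading of mediator $j$. The mediators in $\mathcal A=\{j:\alpha_j\ne0\}$ are called *active*, and $s_\alpha=|\mathcal A|$. The hypotheses are $\mathrm H_{0j}:\gamma_j\alpha_j=0$.

A *screening rule* produces an ordered list $\hat S$ of $d$ distinct mediators from $y$, an independent random seed, and the statistics
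$$\mathbf 1^\top M_j,\quad s^\top M_j,\quad y^\top M_j,\quad \|M_j\|,\qquad j=1,\dots,p. \tag{1}$$
This covers rankings by Pearson correlations, by their products, and by marginal $t$-statistics with or without adjustment for $s$. A rule that does not use the norms $\|M_j\|$ is a *covariance rule*.

A *procedure* or *test* is a possibly randomized function of $(s,y,M_{\hat S})$. It is not given $p$, the rule, the original labels or the discarded columns.

### 2.2 Conditioning on the Outcome and Model Reformulation

With $\theta=\alpha_s+\gamma^\top\alpha$ and $\delta=B^\top\alpha$, the outcome is $y=\theta s+F\delta+e$, where $e=U\alpha+\xi$. Define
$$V=\sigma^2+\alpha^\top D\alpha,\qquad h_j=\frac{\alpha_j^2\sigma_j^2}{V},\qquad H=\sum_j h_j,\qquad \kappa=\frac{D\alpha}{V},\qquad \beta=\frac{D\alpha}{\sqrt V}.$$
Thus $h_j$ is the share of $\operatorname{Var}(y_i\mid f_i)$ due to mediator $j$, and $H$ is the partial $R^2$. Gaussian conditioning gives
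$$u_i\mid f_i,y_i\sim N(\kappa e_i,\Sigma),\qquad \Sigma=D-\beta\beta^\top,\qquad \Sigma^{-1}=D^{-1}+\alpha\alpha^\top/\sigma^2. \tag{2}$$
In particular $(1-H)D\preceq\Sigma\preceq D$.

Let $v\sim N(0,\Sigma)$. Each inactive coordinate of $v$ is independent of all the others. For active $j$, the formula for $\Sigma^{-1}$ shows that $E(v_j\mid v_{-j})$ is a multiple of $\zeta=\sum_{k\ne j}\alpha_kv_k$. Moreover,
$$\operatorname{Var}v_j=\sigma_j^2(1-h_j),\quad \operatorname{Var}\zeta=V(H-h_j)(1-H+h_j),\quad \operatorname{Cov}(v_j,\zeta)=-\beta_j\sqrt V(H-h_j).$$
The other coordinates therefore explain a fraction $\rho_j^2$ of the variance of $v_j$, where
$$\rho_j=\left\{\frac{h_j(H-h_j)}{(1-h_j)(1-H+h_j)}\right\}^{1/2}. \tag{3}$$
We put $\mu_j=\sqrt n\,\rho_j$.

### 2.3 Test Statistic

Choose, as a function of $(s,y)$, an $n\times(n-3)$ matrix $Q$ whose columns are orthonormal and orthogonal to $\mathbf 1,s,y$. Split it as $Q=(Q_0,Q_1)$, with $N_0=\lceil n/\log n\rceil$ and $N_1=n-3-N_0$ columns. This split takes place after the screen has used every observation.

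For $b=0,1$, let $\hat U^{(b)}$ be $Q_b^\top M_{\hat S}$ minus its best rank-$K$ approximation, and put $\hat\Sigma^{(b)}=\hat U^{(b)\top}\hat U^{(b)}/N_b$.

The small block supplies weights. Write $\hat\Sigma=\hat\Sigma^{(0)}$, whose off-diagonal entries estimate $-\beta_j\beta_k$. Let $(k,l)$ maximize $|\hat\Sigma_{kl}|$ over $k\ne l$, and let $r$ maximize $|\hat\Sigma_{lr}|$ over $r\notin\{k,l\}$. Following Spearman's triad formula, set
$$\hat\beta_k=\bigl|\hat\Sigma_{kl}\hat\Sigma_{kr}/\hat\Sigma_{lr}\bigr|^{1/2},\qquad \hat\beta_j=-\hat\Sigma_{kj}/\hat\beta_k\quad(j\ne k).$$
Given a sparsity bound $\bar s$, put $\psi_j=\hat\beta_j/(\hat\Sigma_{jj}+\hat\beta_j^2)$ for the $\bar s$ largest values of $|\hat\beta_j|$, and $\psi_j=0$ for all other mediators. If a division by zero occurs, put $\psi=0$.

The large block supplies the test. With $\nu=N_1-K$, define
$$T_j=\sqrt\nu\,\cos\Bigl(\hat U^{(1)}_j,\ \sum_{k\ne j}\psi_k\hat U^{(1)}_k\Bigr),\qquad p_{\alpha j}=2\Phi(-|T_j|),\qquad j\in\hat S. \tag{4}$$

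### 2.4 Multiple Testing and FDR Control

Let $p_{\gamma j}$ be the ordinary two-sided $t$-test $p$-value for the slope of $M_j$ on $(\mathbf 1,s)$.

**Algorithm 1 (Mediation testing after screening).** The input is $(s,y,M_{\hat S})$, $K$, $\bar s$ and a fixed level $q\in(0,1)$.

1. Compute $p_{\alpha j}$ from (4) and put $P_j=\max(p_{\gamma j},p_{\alpha j})$.
2. Draw an independent $\Upsilon\sim\mathrm{Unif}(0,1)$ and put $\tilde q=q\exp(-\Upsilon/\log n)$.
3. Apply the Benjamini–Hochberg (1995) procedure (BH) at level $\tilde q$ to the $d$ values $P_j$. That is, let $R$ be the largest $r\ge0$ such that at least $r$ values satisfy $P_j\le\tilde qr/d$, and reject those with $P_j\le\tilde qR/d$.

**Remark 1.** Screening also biases $p_{\gamma j}$, and we leave this bias uncorrected. Validity relies on $p_{\gamma j}$ only for active mediators, which form a fixed set much smaller than $d$. The vanishing perturbation in Step 2 prevents small factor-estimation errors from exploiting jumps in the number of BH rejections.

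## 3 Theoretical Results

All limits are taken as $n\to\infty$ along arbitrary sequences of models and rules. No condition is placed on $\gamma$ unless stated.

### 3.1 Regularity Conditions and Error Propagation

**Assumption 1 (Bounded parameters).** The number $K\ge0$ is fixed and known. The variances $\sigma^2$ and $\sigma_j^2$ lie in $[c,C]$, $\|B\|_{\max}\le C$, and $\operatorname{Var}(y_i)\le C$.

**Assumption 2 (Sparsity and list size).** We have $d\le n^C$, $\max(s_\alpha,1)\le\bar s$, and $\bar s\log^3n\le C\min(\sqrt n,\ d/\sqrt n)$.

**Assumption 3 (Screening).** If $K\ge1$, then $\lambda_{\min}(B_{\hat S}^\top B_{\hat S})\ge cd$ whp. Either the rule is a covariance rule, or $\log p=o(n/\log n)$.

**Assumption 4 (Retained signal).** With $h_{(1)},h_{(2)}$ the two largest shares, $H-h_{(1)}-h_{(2)}\ge c$. In addition, $\sum_{j\notin\hat S}h_j=o_P(1)$.

**Remark 2.** Assumption 4 is used only for power. For $d\asymp n$, Assumption 2 is within a logarithmic factor of the sparsity condition of Shi et al. applied to the list. The first part of Assumption 3 is their pervasiveness condition on the list. An unknown $K$ can be estimated by counting the eigenvalues of $M_{\hat S}^\top Q_1Q_1^\top M_{\hat S}/N_1$ above $d/\log n$. This is consistent by the eigenvalue bounds in the proof of Lemma 2.

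The first result shows that the rotated data form a fresh sample.

**Proposition 1.** Let $F^*=Q^\top F$ and $B^*=B-\kappa\delta^\top$. Then
$$Q^\top M=F^*B^{*\top}+U^*.$$
The rows of $U^*$ are i.i.d. $N(0,\Sigma)$, and those of $F^*$ are i.i.d. $N\bigl(0,I_K-\delta\delta^\top/(\|\delta\|^2+V)\bigr)$. The three objects $F^*$, $U^*$ and $\mathcal G=\sigma\{y,(I-QQ^\top)M\}$ are independent.

Let $E^{(b)}$ be the residual matrix from regressing $Q_b^\top M$ on the unobserved $Q_b^\top F$. Define the oracle quantities $T_j^o$ and $p_j^o$ by (4), with $E^{(1)}$ in place of $\hat U^{(1)}$ and the same weights $\psi$.

**Proposition 2.** Under Assumptions 1–3, whp and simultaneously for all $j\in\hat S$,
$$|T_j-T_j^o|\le C(\log n)^{-3}\bigl(1+n^{-1/4}|T_j^o|\bigr)$$
and
$$\bigl|\log(p_{\alpha j}\vee d^{-2})-\log(p_j^o\vee d^{-2})\bigr|\le\varepsilon_n:=C(\log n)^{-5/2}. \tag{5}$$

**Proposition 3.** Under Assumptions 1–4, $\min_\pm\|\pm\psi-\alpha/\sqrt V\|=o_P(1)$.

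### 3.2 Asymptotic Behavior of the Test Statistic

**Theorem 1.** Suppose Assumptions 1–3 hold.

(a) If $\hat\jmath$ is the mediator at a deterministic position of the list, then $P(\alpha_{\hat\jmath}=0,\ p_{\alpha\hat\jmath}\le t)\le t+o(1)$ uniformly in $t\in[0,1]$.

(b) Suppose Assumption 4 also holds. For every deterministic sequence $j\in\mathcal A$ there is $G\sim N(0,1)$ such that, on the event $\{j\in\hat S\}$,
$$|T_j|=|\mu_j+G|+o_P(1+\mu_j).$$

When $h_j\to0$, formula (3) gives
$$\mu_j^2=\{H+o(1)\}\,\mu_{j,\mathrm{full}}^2,\qquad \mu_{j,\mathrm{full}}^2=n\alpha_j^2\sigma_j^2/\sigma^2.$$
Here $\mu_{j,\mathrm{full}}$ is the noncentrality of the debiased Lasso without screening. The local efficiency of our test is therefore $H$. The remaining part, $(1-H)\mu_{j,\mathrm{full}}^2=nh_j$, is $n$ times the squared marginal correlation between $U_j$ and $e$, which is the evidence exposed to the screen.

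**Remark 3.** The simulation designs of Shi et al. have $H=10/11$ in Models 2 and 5, and $H=2/3$ in Model 3. An additional weak mediator would be tested with asymptotic efficiency 91% or 67%. To test equally well, sample splitting could spend only 9% or 33% of the subjects on screening. Here the screen uses all of them.

### 3.3 Validity of FDR Control

**Theorem 2.** Under Assumptions 1–3, Algorithm 1 satisfies $\limsup\mathrm{FDR}\le q$ for the hypotheses $\mathrm H_{0j}:\gamma_j\alpha_j=0$.

The theorem needs no minimum signal strength and no convergence of empirical $p$-value distributions. It covers the global null, and it covers screens that discard active mediators.

### 3.4 Optimality

An *unscreened sequence* is a sequence of models with $p=d$ and $\hat S=(1,\dots,d)$ that satisfies Assumptions 1–3.

**Theorem 3.** Take an unscreened sequence in which mediator 1 is active, and write $E_1$ for its expectation.

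(a) Suppose $\mu_1\le n^{1/4}$. There are models and covariance rules satisfying Assumptions 1–3, with the same $d$ and with expectation $E_0$, under which the first listed mediator is always inactive and every test $\phi$ obeys
$$E_1\phi\le\Phi\bigl\{\Phi^{-1}(E_0\phi)+\mu_1\bigr\}+o(1). \tag{6}$$

(b) If the null model may have a nondiagonal idiosyncratic covariance, one can instead obtain $E_1\phi\le E_0\phi+o(1)$, whatever the value of $\mu_1$. In that model, the idiosyncratic precision matrix of the listed mediators has at most $s_\alpha$ nonzero entries per row.

The right side of (6) is the power envelope of a Gaussian shift by $\mu_1$, so the noncentrality in Theorem 1(b) cannot be improved. In particular, a lone active mediator has $\mu_1=0$ and cannot be certified from the list.

The bound also rules out every test that keeps the unscreened efficiency. If $\mu_{1,\mathrm{full}}=x$ is fixed and the limiting power is at least $\Phi(x-z)$, then (6) forces $E_0\phi\ge\Phi\{(1-\sqrt H)x-z\}-o(1)$. For large $x$, this type I error is close to one.

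The same constant governs multiple testing. Let $\lambda_n=\sqrt{2\log(d/s_\alpha)}$ and fix $\epsilon\in(0,1)$. Take a nonempty deterministic set $\mathcal W\subset\mathcal A$ with $|\mathcal W|\ge cs_\alpha$, and let $\mathrm{TPR}(\mathcal W)$ be the expected fraction of $\mathcal W$ that is discovered.

**Theorem 4.** (a) Suppose Assumptions 1–4 hold and $\min_{j\in\mathcal W}P(j\in\hat S,\ p_{\gamma j}\le d^{-2})\to1$. If $\mu_j\ge(1+\epsilon)\lambda_n$ on $\mathcal W$, then Algorithm 1 has $\mathrm{TPR}(\mathcal W)\to1$.

(b) Take an unscreened sequence with $\mu_j\le(1-\epsilon)\lambda_n$ on $\mathcal W$. One can add inactive mediators and choose a covariance rule that always retains $\mathcal A$, so that Assumptions 1–3 hold and every procedure with $\limsup\mathrm{FDR}\le q$ has $\limsup\mathrm{TPR}(\mathcal W)\le q$.

Part (b) holds however large the $|\gamma_j|$ are, and its construction preserves Assumption 4.

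## 4 Conclusion

Under a factor structure, marginal screening does not exhaust the evidence about a weak mediator. A fraction $H$ survives in its correlation with the other active mediators, given the outcome. This fraction supports FDR control from the list alone, and it is all that a procedure valid for every screen can use.

The results are asymptotic and assume Gaussian errors, and we have not studied finite-sample performance numerically. Optimality refers to an unknown rule and an unknown $p$. When all candidates are available and $H$ is small, a correction over all $p$ may be more powerful.

# Supplementary Material

Section A proves the main results, using the lemmas in Section B. Assumption 1 implies that $\|\alpha\|,\|\beta\|,\|\kappa\|,\|\delta\|\le C$ and that the eigenvalues of $\Sigma$ lie in $[c,C]$. Assumption 2 implies $\log d\asymp\log n$ and $d/\bar s\ge c\sqrt n\log^3n$.

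## A Proofs for Results in the Main Text

### A.1 Proof of Proposition 1

Given $y$, the rows of $(F,U)$ are independent Gaussian vectors with a common covariance. The mean of row $i$ is $y_i-\theta s_i$ times a fixed vector.

Since $Q^\top(y-\theta s)=0$, the rows of $Q^\top(F,U)$ are conditionally i.i.d. and centered, with covariance $\operatorname{Cov}\{(f_i,u_i)\mid y_i\}$. They are conditionally independent of $(I-QQ^\top)(F,U)$. Their law does not depend on $y$, so they are independent of $\mathcal G$.

The $f$-block of this covariance is the one stated. By (2), the regression of $u$ on $f$ given $y$ has coefficient $-\kappa\delta^\top$ and residual covariance $\Sigma$. Take $U^*=Q^\top U+F^*\delta\kappa^\top$. ∎

**A consequence used below.** Fix a block $b$ and put $F_b=Q_b^\top F$. Write
$$Q_b^\top M=F_bA^\top+E,$$
where the rows $A_j$ of $A$ are the least squares loadings and $E=E^{(b)}$. In an orthonormal basis of the orthogonal complement of $F_b$, the matrix $E$ has $N_b-K$ i.i.d. $N(0,\Sigma)$ rows. We always use these coordinates. Then $E$ is independent of $\mathcal G$, $F_b$, $A$, the other block, the seed and $\Upsilon$.

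Let $\mathcal H_b$ be generated by those six objects, the active columns of $E$, and the norms of its inactive columns. Because $\|Q_b^\top M_j\|^2=\|F_bA_j\|^2+\|E_j\|^2$, all statistics in (1) are $\mathcal H_b$-measurable. This gives the following fact.

> **(S)** The list $\hat S$ and all $p_{\gamma j}$ are $\mathcal H_b$-measurable, and $\psi$ is $\mathcal H_1$-measurable. Given $\mathcal H_b$, the directions $\omega_j=E_j/\|E_j\|$, $j\notin\mathcal A$, are independent and uniform on the unit sphere.

### A.2 Proof of Proposition 2

Let $\bar\Sigma=E^{(1)\top}E^{(1)}/N_1$ and $\eta=\|\hat\Sigma^{(1)}-\bar\Sigma_{\hat S}\|_{\max}$. By Lemma 2(c) and Assumption 2, whp
$$\sqrt{n\bar s}\,\eta\le C\Bigl(\sqrt{\bar s/n}+\bar s\sqrt n/d+\sqrt{\bar s\log n/d}\Bigr)\le C(\log n)^{-3}.$$

Let $v$ be $\psi$ with its $j$th entry set to zero. If $v=0$, both statistics vanish. Otherwise rescale so that $\|v\|=1$, and hence $\|v\|_1\le\sqrt{\bar s}$. Then
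$$T_j^o=\frac{\sqrt\nu\,(\bar\Sigma v)_j}{(\bar\Sigma_{jj}\;v^\top\bar\Sigma v)^{1/2}},$$
and $T_j$ is the same expression in $\hat\Sigma^{(1)}$. By Lemma 2(b), both factors in the denominator are at least $c$. Replacing $\bar\Sigma$ by $\hat\Sigma^{(1)}$ changes the numerator by at most $\sqrt{n\bar s}\,\eta$. It changes each factor in the denominator by at most $\bar s\eta\le Cn^{-1/4}(\log n)^{-3}$. This proves the first bound.

The function $x\mapsto\log\{2\Phi(-|x|)\vee d^{-2}\}$ is $C\sqrt{\log d}$-Lipschitz, and it is constant for $|x|\ge2\sqrt{\log d}$. If $|T_j^o|\le n^{1/4}$, the Lipschitz property gives (5). Otherwise both statistics lie in the constant region. ∎

### A.3 Proof of Proposition 3

Write $\hat\Sigma=\hat\Sigma^{(0)}$. By Lemma 2, whp and uniformly over the list,
$$|\hat\Sigma_{ij}+\beta_i\beta_j|\le\eta:=C\log n/\sqrt n\quad(i\ne j),\qquad \hat\Sigma_{jj}=\sigma_j^2-\beta_j^2+o(1).$$
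Note that $\bar s\eta\to0$. Let $x_1\ge x_2\ge x_3$ be the three largest listed values of $|\beta_j|$. Since $\beta_j^2=\sigma_j^2h_j$, Assumption 4 gives $x_3^2\ge c/\bar s$ whp. Hence $\eta=o(x_3^2)$.

The choice of $(k,l)$ gives $|\beta_k\beta_l|\ge x_1x_2-2\eta\ge x_1x_2/2$, so $|\beta_k|,|\beta_l|\ge x_2/2$. The choice of $r$ gives $|\beta_l\beta_r|\ge|\beta_l|x_3-2\eta$, so $|\beta_r|\ge x_3/2$. The three entries defining $\hat\beta_k$ thus have relative error $O(\bar s\eta)$, and $\varrho:=\beta_k/\hat\beta_k=\pm1+o(1)$.

Define $\beta'$ on the list by $\beta_k'=\hat\beta_k$ and $\beta'_j=\varrho\beta_j$ for $j\ne k$. This vector is $\bar s$-sparse and lies within $o(1)$ of $\pm\beta_{\hat S}$ in Euclidean norm. Also
$$\|\hat\beta-\beta'\|_\infty\le\eta/\hat\beta_k\le C\sqrt{\bar s}\,\eta.$$
Keeping the $\bar s$ largest entries of $\hat\beta$ at most doubles this error, because a support coordinate is dropped only if a coordinate outside the support is kept. The resulting error has at most $2\bar s$ nonzero entries, so its Euclidean norm is $O(\bar s\eta)=o(1)$.

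Finally, $\hat\Sigma_{jj}+\hat\beta_j^2=\sigma_j^2+o(1)$ uniformly, $\|\beta_{\hat S^c}\|=o_P(1)$, and $D^{-1}\beta=\alpha/\sqrt V$. ∎

### A.4 Proof of Theorem 1

We work in block 1.

(a) Let $j\in\hat S$ be inactive. By (S), given $\mathcal H_1$ and the other directions, $T_j^o$ is either zero or has density $c_\nu(1-x^2/\nu)_+^{(\nu-3)/2}$, where $c_\nu\to(2\pi)^{-1/2}$. The ratio of this density to the standard normal density is largest at $x^2=3$, where it equals some $a_n\to1$. Therefore
$$P\bigl(p_j^o\le t\mid\mathcal H_1,(\omega_k)_{k\ne j}\bigr)\le a_nt\qquad\text{for all }t\ge0. \tag{7}$$
Since $\hat\jmath$ is $\mathcal H_1$-measurable, (5) and (7) prove (a).

(b) Put $\zeta=\sum_{k\ne j}\alpha_kE_k$. Its entries have variance $\varsigma^2=V(H-h_j)(1-H+h_j)\ge c$. By Section 2.2,
$$X:=-\operatorname{sgn}(\alpha_j)\,E_j/\sqrt{\Sigma_{jj}}=\rho_j\zeta/\varsigma+\sqrt{1-\rho_j^2}\;g .$$
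Here $g\sim N(0,I_\nu)$ is independent of the other columns of $E$ and of the six objects listed in A.1.

Decompose $g=G\zeta/\|\zeta\|+\chi\omega$, where $G\sim N(0,1)$, $\chi^2\sim\chi^2_{\nu-1}$, and $\omega$ is a uniform unit vector orthogonal to $\zeta$. The norm $\|E_j\|$ does not depend on $\omega$. Consequently, neither do $\hat S$, $\psi$ and $w=\sum_{k\ne j}\psi_kE_k$.

Proposition 3 and Lemma 2(b) give $\min_\pm\|\pm w-\zeta/\sqrt V\|=o_P(\sqrt n)$. The angle $\vartheta$ between the lines spanned by $w$ and $\zeta$ is therefore $o_P(1)$. Given everything except $\omega$, the variable $\chi\,\omega^\top w/\|w\|$ has second moment $\chi^2\sin^2\vartheta/(\nu-1)=o_P(1)$. Hence
$$\frac{|X^\top w|}{\|w\|}=\Bigl|\rho_j\|\zeta\|/\varsigma+\sqrt{1-\rho_j^2}\,G\Bigr|\cos\vartheta+o_P(1).$$
Both $\|X\|$ and $\|\zeta\|/\varsigma$ equal $\sqrt n\{1+o_P(1)\}$, and $1-\sqrt{1-\rho_j^2}\le\mu_j/\sqrt n$. This proves the expansion for $T_j^o$, and Proposition 2 transfers it to $T_j$. ∎

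### A.5 Proof of Theorem 2

We adapt the standard leave-one-out argument for BH. Put $P_k^o=\max(p_{\gamma k},p_k^o)$. Let $R_j(x)\in\{1,\dots,d\}$ be the number of BH rejections at level $x$, computed from the values $P_k^o$ with the $j$th replaced by zero. It is nondecreasing in $x$. Write $R_j^\pm=R_j(\tilde qe^{\pm\varepsilon_n})$.

Let $\mathcal E$ be the event that (5) holds for all listed mediators. Its complement contributes $o(1)$ to the FDR.

If Algorithm 1 rejects $j$, then replacing $P_j$ by zero leaves $R$ unchanged. For large $n$ all critical values exceed $d^{-2}$. So on $\mathcal E$, rejection of $j$ implies
$$R_j^-\le R\le R_j^+,\qquad p_j^o\le e^{\varepsilon_n}qR/d. \tag{8}$$
We bound the expectation of $\mathbf 1_{\mathcal E}\sum_j\mathbf 1\{j\text{ rejected}\}/(R\vee1)$ over three classes of true nulls.

*Listed inactive mediators with $\psi_j=0$.* Membership in this class is $\mathcal H_1$-measurable. No $P_k^o$ with $k\ne j$ depends on $\omega_j$, so $R_j^\pm$ are fixed under the conditioning in (7). By (7), (8) and Lemma 3, the conditional contribution of $j$ is at most
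$$a_ne^{\varepsilon_n}\,\frac qd\,\bigl\{1+\log(R_j^+/R_j^-)\bigr\}.$$

We next average over $\Upsilon$, on which neither the class nor the function $R_j(\cdot)$ depends. The function $g(x)=\log R_j(e^x)$ is nondecreasing with values in $[0,\log d]$, so
$$\int\{g(x+\varepsilon_n)-g(x-\varepsilon_n)\}\,dx\le2\varepsilon_n\log d.$$
The density of $\log\tilde q$ is at most $\log n$. As the class has at most $d$ members, its total contribution is at most
$$a_ne^{\varepsilon_n}q\,(1+2\varepsilon_n\log n\log d)=q+o(1).$$

*Listed inactive mediators with $\psi_j\ne0$.* There are at most $\bar s$ of these, and (7) still holds. Lemma 3, applied with $1\le R\le d$, bounds their contribution by $a_ne^{\varepsilon_n}q\bar s(1+\log d)/d=o(1)$.

*Active mediators with $\gamma_j=0$.* These form a deterministic set of size at most $\bar s$, and each $p_{\gamma j}$ is unconditionally uniform. Rejection implies $p_{\gamma j}\le qR/d$, whatever the screen did. Lemma 3 bounds their contribution by $q\bar s(1+\log d)/d=o(1)$. ∎

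### A.6 Proof of Theorem 3

(a) Let $\mathcal K=\sigma(F,y,U_{-1})$. By (2), $U=e\kappa^\top+\tilde U$, where $\tilde U$ has i.i.d. $N(0,\Sigma)$ rows and is independent of $(F,y)$. Put $\Delta=E(\tilde U_1\mid\tilde U_{-1})$ and $\tau^2=\Sigma_{11}(1-\rho_1^2)=1/(\Sigma^{-1})_{11}\in[c,C]$. Then
$$M_1\mid\mathcal K\sim N(m_0+\kappa_1y+\Delta,\ \tau^2I_n),\qquad m_0=(\gamma_1-\kappa_1\theta)s+F(B_1-\kappa_1\delta). \tag{9}$$
By (3), the entries of $\Delta$ are i.i.d. $N(0,\Sigma_{11}\rho_1^2)$. Since $\mu_1\le n^{1/4}$, Chebyshev's inequality gives $\|\Delta\|/\tau\le\mu_1+n^{-1/8}$ whp.

For the null model, keep the original mediators and outcome, and add a pool of $J$ inactive *decoys*
$$X_l=m_0+\tau g_l,\qquad l=1,\dots,J,$$
with new independent $g_l\sim N(0,I_n)$. These are mediators of the form in Section 2.1, with bounded loadings.

The rule discards mediator 1 and keeps mediators $2,\dots,d$. It fills position 1 with decoy $l$ with probability proportional to $\exp(\kappa_1y^\top X_l/\tau^2)$. This is a covariance rule, and Assumptions 1–3 hold for every $J$.

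Tilting $N(m_0,\tau^2I_n)$ by this weight gives $N(m_0+\kappa_1y,\tau^2I_n)$. By Lemma 4, we may take $J$ so large that the joint law of $\mathcal K$ and the chosen decoy is within $e^{-n}$ in total variation of the exactly tilted law. That law differs from (9) only by the shift $\Delta$.

Let $\Psi(t)=\Phi\{\Phi^{-1}(t)+\mu_1+n^{-1/8}\}$, with $\Psi(t)=1$ for $t\ge1$. This function is nondecreasing and concave with $\Psi(0)=0$, hence subadditive. The Neyman–Pearson lemma given $\mathcal K$, followed by Jensen's inequality, yields
$$E_1\phi\le\Psi(E_0\phi+e^{-n})+o(1)\le\Psi(E_0\phi)+\Psi(e^{-n})+o(1).$$
We have $\Psi(e^{-n})\to0$ because $\Phi^{-1}(e^{-n})\sim-\sqrt{2n}$. Since $\Phi$ is Lipschitz, (6) follows. The $o(1)$ term can be bounded by a function of $n$ alone.

(b) Put $a=\alpha_1\sigma_1^2/(\alpha_1^2\sigma_1^2+\sigma^2)$. Since $e-U_{-1}\alpha_{-1}=\alpha_1U_1+\xi$, we also have $E(U_1\mid\mathcal K)=a(e-U_{-1}\alpha_{-1})$. Use the inactive decoys
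$$X_l=(\gamma_1-a\theta)s+F(B_1-a\delta)+(\tau g_l-aU_{-1}\alpha_{-1}),$$
with weights $\exp(ay^\top X_l/\tau^2)$. The tilted law is now exactly the law of $M_1$ given $\mathcal K$, so Lemma 4 gives $E_1\phi\le E_0\phi+o(1)$.

The listed idiosyncratic errors have precision matrix $\operatorname{diag}(0,D_{-1}^{-1})+vv^\top/\tau^2$, where $v=(1,a\alpha_{-1}^\top)^\top$. This matrix has the stated sparsity. ∎

### A.7 Proof of Theorem 4

(a) Theorem 1(b) holds along every sequence $j\in\mathcal W$, and hence uniformly over $\mathcal W$. So, with probability tending to one uniformly in $j$, mediator $j$ is listed, $p_{\gamma j}\le d^{-2}$ and $|T_j|\ge(1+\epsilon/2)\lambda_n$. On this event $p_{\alpha j}\le(s_\alpha/d)^{1+\epsilon}$, and thus $P_j\le q|\mathcal W|/(4d)$ for large $n$.

By Markov's inequality, a fraction $1-o_P(1)$ of $\mathcal W$ satisfies this bound. When that fraction is at least one half, BH at level $\tilde q\ge q/2$ rejects all of these mediators.

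(b) Let $d'=\lfloor d/(s_\alpha\log n)\rfloor$. Reserve a group of $d'$ list positions for each $j\in\mathcal W$. Give every position in group $j$ its own pool of decoys, constructed for mediator $j$ as in A.6(a).

The rule places mediator $j$ at a uniformly random position in its group, independently across groups. It fills the other positions of the group from their pools. The rest of the list holds $\mathcal A\setminus\mathcal W$ and a fixed set of original inactive mediators. Only $o(d)$ bounded loadings have been replaced, so Assumptions 1–3 hold.

Fix a procedure and $j\in\mathcal W$. Let $\phi_l$ indicate that position $l$ of group $j$ is rejected and that this group has at most $\log^2n$ rejections. Let $E_l$ denote expectation when mediator $j$ occupies position $l$. Let $E_0$ denote expectation when the whole group is filled with decoys. By definition, $\sum_lE_0\phi_l\le\log^2n$.

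The proof of (6) applies to $E_l$ and $E_0$ once $\mathcal K$ is enlarged by the other pools and their random choices, and by the positions in the other groups. These are functions of $(F,y)$ and independent noise, so they do not change the conditional laws. Averaging over $l$ and using concavity,
$$\frac1{d'}\sum_lE_l\phi_l\le\Phi\bigl\{\Phi^{-1}(\log^2n/d')+(1-\epsilon)\lambda_n\bigr\}+o(1)=o(1)$$
uniformly in $j$, because $\Phi^{-1}(\log^2n/d')=-\{1+o(1)\}\lambda_n$.

Let $R$ be the total number of rejections. If $R\le s_\alpha\log n$, at most $s_\alpha/\log n=o(|\mathcal W|)$ groups have more than $\log^2n$ rejections. Therefore
$$\mathrm{TPR}(\mathcal W)\le P(R>s_\alpha\log n)+o(1).$$
On the event $R>s_\alpha\log n$, the false discovery proportion is at least $1-1/\log n$. FDR control bounds the probability of this event by $q+o(1)$. ∎

## B Technical Lemmas

The first two lemmas give an entrywise bound for principal components, of the type in Fan et al. (2013), that remains valid after screening.

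**Lemma 1.** Let $L$ and $W$ be positive semidefinite $d\times d$ matrices with entries bounded by $C$. Suppose $L$ has rank $K$ and its nonzero eigenvalues are at least $cd$. Let $\Pi$ project onto the range of $L$, and let $\hat L$ be a best rank-$K$ approximation of $L+W$ in Frobenius norm. Then
$$\|\hat L-L\|_{\max}\le2\|\Pi W\|_{\max}+C'\|W\|/d,$$
where $C'$ depends only on $c$ and $C$.

*Proof.* Weyl's inequality gives $\|\hat L-L\|\le2\|W\|$ and $\lambda_K(\hat L)\ge cd$. For matrices $X,Y$ of equal rank, Wedin (1973) proves that $\|X^+-Y^+\|\le2\|X^+\|\|Y^+\|\|X-Y\|$. Thus $\Theta=\hat L^+-L^+$ satisfies $\|\Theta\|\le4\|W\|/(cd)^2$.

Expanding the identity $\hat L=(L+W)\hat L^+(L+W)$ gives
$$\hat L-L=\Pi W+W\Pi+WL^+W+(L+W)\Theta(L+W).$$
The columns of $W$ have squared norm at most $C\|W\|$, and those of $L+W$ have squared norm at most $4C^2d$. The entries of the last two terms are therefore $O(\|W\|/d)$. ∎

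**Lemma 2.** Suppose Assumptions 1–3 hold. Fix a block $b$, and write $N=N_b$, $E=E^{(b)}$ and $\bar\Sigma=E^\top E/N$. The following hold whp, with indices in (a) and (b) ranging over $\hat S\cup\mathcal A$.

(a) $\max_j|\bar\Sigma_{jj}-\Sigma_{jj}|=o(1)$ and $\max_{j\ne k}|\bar\Sigma_{jk}-\Sigma_{jk}|\le C\sqrt{\log n/N}$.

(b) Every principal submatrix of $\bar\Sigma$ of order at most $2\bar s$ has its eigenvalues in $[c,C]$.

(c) $\|\hat\Sigma^{(b)}-\bar\Sigma_{\hat S}\|_{\max}\le C\bigl\{1/N+\sqrt{\bar s}/d+\sqrt{\log n/(Nd)}\bigr\}$.

*Proof.* By Proposition 1, the eigenvalues of $F_b^\top F_b/N$ lie in $[c,C]$ whp. For fixed $j$ and given $F_b$, we have $A_j-B_j^*\sim N\{0,\Sigma_{jj}(F_b^\top F_b)^{-1}\}$ and $\|E_j\|^2\sim\Sigma_{jj}\chi^2_{N-K}$. A union bound gives
$$\max_{j\in\hat S\cup\mathcal A}\bigl(\|A_j-B_j^*\|+|\bar\Sigma_{jj}-\Sigma_{jj}|\bigr)=o_P(1). \tag{10}$$
For a covariance rule, $\hat S$ is independent of $(F^*,U^*)$, and the union is over at most $d+\bar s$ indices. For any other rule, it is over all $p$ indices and uses $\log p=o(N)$. The left side of (10) is $\mathcal H_b$-measurable.

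(a) A coordinate of a uniform unit vector in $\mathbb R^m$ is sub-Gaussian with variance proxy $1/m$. Let $l\ne k$ with $l$ inactive. By (S) and (10), given $\mathcal H_b$ and $E_k$, the entry $\bar\Sigma_{lk}$ is centered and sub-Gaussian with proxy $C/N$. These entries are conditionally independent over such $l$. A conditional union bound handles all pairs with an inactive index. The active pairs form a fixed set of size at most $\bar s^2$, to which Bernstein's inequality applies.

(b) By (a), such a submatrix differs from that of $\Sigma$ by $o(1)+C\bar s\sqrt{\log n/N}=o(1)$ in spectral norm.

(c) The claim is trivial for $K=0$. Otherwise put $W=\bar\Sigma_{\hat S}$ and $L=A_{\hat S}(F_b^\top F_b/N)A_{\hat S}^\top$. The Gram matrix of $Q_b^\top M_{\hat S}/\sqrt N$ is $L+W$, so $\hat\Sigma^{(b)}-W=L-\hat L$.

By (10), Assumption 3 and $\|B^*-B\|\le C$, the rows of $A_{\hat S}$ are bounded and $A_{\hat S}^\top A_{\hat S}\succeq cdI_K$ whp. Thus $L$ satisfies the conditions of Lemma 1. The projection $\Pi$ is $\mathcal H_b$-measurable and has entries at most $C/d$ in absolute value.

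A matrix of at most $d$ independent uniform unit vectors in $\mathbb R^{N-K}$ has norm at most $C(1+\sqrt{d/N})$ whp, as one sees by normalizing the columns of a Gaussian matrix. We apply this to the inactive columns, and (b) to the active ones, to get $\|W\|\le C(1+d/N)$.

It remains to bound $(\Pi W)_{jk}=\sum_l\Pi_{jl}\bar\Sigma_{lk}$. By Cauchy–Schwarz and (b), the terms with $l\in\mathcal A\cup\{k\}$ contribute at most $C\sqrt{\bar s}/d$. Given $\mathcal H_b$ and $E_k$, the remaining sum is centered and sub-Gaussian with proxy $C/(Nd)$. A union bound over $(j,k)$ and Lemma 1 finish the proof. ∎

The next lemma is a local form of the harmonic-sum bound of Benjamini and Yekutieli (2001).

**Lemma 3.** Let $X\ge0$ satisfy $P(X\le t)\le at$ for all $t\ge0$. For $x>0$ and integers $1\le r_-\le r_+$,
$$E\max_{r_-\le r\le r_+}\frac{\mathbf 1\{X\le xr\}}{r}\le ax\bigl\{1+\log(r_+/r_-)\bigr\}.$$

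*Proof.* The maximum is a nonincreasing function of $X$. Its expectation is therefore at most $a$ times its Lebesgue integral over $[0,\infty)$. That integral equals $x\bigl(1+\sum_{r_-<r\le r_+}1/r\bigr)$. ∎

The last lemma is the consistency of importance resampling (see Smith and Gelfand, 1992), stated in total variation.

**Lemma 4.** Given a $\sigma$-field $\mathcal K$, let $X_1,\dots,X_J$ be i.i.d. with law $P_{\mathcal K}$. Let $w>0$ be a weight function, possibly depending on $\mathcal K$, with finite conditional mean $\bar w$. Select $X_l$ with probability proportional to $w(X_l)$. As $J\to\infty$, the expected total variation distance between the conditional law of the selected point and $(w/\bar w)\,dP_{\mathcal K}$ tends to zero.

*Proof.* By Jensen's inequality, the density of the selected point with respect to $P_{\mathcal K}$ satisfies
$$f_J(x)=E\left[\frac{Jw(x)}{w(x)+\sum_{l=2}^Jw(X_l)}\,\middle|\,\mathcal K\right]\ge\frac{Jw(x)}{w(x)+(J-1)\bar w}\longrightarrow\frac{w(x)}{\bar w}.$$
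The expected distance is $E\int(w/\bar w-f_J)_+\,dP_{\mathcal K}$, which tends to zero by dominated convergence. ∎
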